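# Deterministic and Orthogonal Multiple Access Channels with Non-Causal State Information Are as Hard as General Ones

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the finite two-user Multiple Access Channel (MAC), with rational probabilities, whose transmitters have non-causal Channel State Information (CSI). Khosravi-Farsani and Marvasti found its capacity region when the channel is both deterministic and orthogonal. We show that neither property alone simplifies the problem. The capacity region of every MAC with CSI is reproduced, to any accuracy, by an explicit deterministic MAC and by an explicit orthogonal MAC. In each class, even when both transmitters know the whole state, no algorithm approximates the sum capacity within any fixed number of bits. For every fixed rational $\varepsilon>0$, it is undecidable whether CSI at the receiver raises the sum capacity of a deterministic MAC by more than $\varepsilon$. With two deterministic receivers that each decode both messages, it is undecidable whether CSI at the receivers changes the capacity region at all. In contrast, it never changes the capacity of a fully deterministic relay channel whose source and relay know the state.

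## I. INTRODUCTION

Gel'fand and Pinsker [2] found the capacity of the single-user channel with non-causal CSI at the transmitter. Costa [3] showed that, for additive Gaussian interference, informing the receiver as well gains nothing. The same holds for several Gaussian multiuser channels [4].

Khosravi-Farsani and Marvasti [1] observed this property in deterministic channels and called it *clean writing on dirty paper*. They proved it for the single-user channel and for the deterministic broadcast channel with private messages. Lapidoth and Wang [5] extended it to the deterministic receiver of a semi-deterministic broadcast channel. The conclusion of [1] suggests that it holds for deterministic channels generally.

For the MAC, the capacity theorem of [1] needs two hypotheses together: the channel is deterministic, and it consists of two orthogonal links. The deterministic MAC and the orthogonal MAC with correlated states were left open. Both look much easier than the general MAC, where linear codes can outperform random binning [6]. The first has no noise, and in the second the inputs never interact.

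We prove that each class can simulate the general MAC with CSI. We then show that the sum capacity is uncomputable within each class, even with a common state. This gives two undecidability theorems for clean writing. Finally, we settle the fully deterministic Relay Channel (RC), where clean writing always holds.

Undecidability is known for network coding [7]. Wydaeghe [8] proves uncomputability for Gaussian networks and surveys recent results of this kind for discrete relay and interference channels. Those networks have several receiving nodes, whereas a MAC has one. Our reduction starts from the permutation tests of [10], [11], which were applied to quantum capacity in [9].

Several ingredients come from elsewhere. The orthogonal simulation uses the private simultaneous messages protocol of [12]. The common-state simulation adapts a counting argument from simultaneous-message complexity [13]. Our transmitters align their states as in [6]. Conditioning on a few random coordinates to remove correlations follows [14].

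Section II states the results. The longer proofs are in the Appendix.

## II. MAIN RESULTS

Logarithms are to base two, and $[N]=\{1,\dots,N\}$. All alphabets are finite. All channel and state probabilities are rational, so a channel can be the input of an algorithm.

### A. The MAC with CSI

*Definition:* A MAC with CSI, denoted by $W$, consists of a memoryless state $S=(S_1,S_2)$ and a transition law $\mathbb P(y|x_1,x_2,s)$. Transmitter $k$ chooses $X_k^n$ as a function of its message $M_k$ and of $S_k^n$. The receiver decodes the two independent messages from $Y^n$. The channel

- has a *common state* if $S_1=S_2$;
- is *deterministic* if $Y$ is a function of $(X_1,X_2,S)$;
- is *orthogonal* if $Y=(Y_1,Y_2)$ and the law factors as $\mathbb P(y_1|x_1,s_1)\,\mathbb P(y_2|x_2,s_2)$.

We write $\mathcal C(W)$ for the capacity region under average error and $C_\Sigma(W)$ for the sum capacity. When the receiver also knows $S^n$, we write $\mathcal C^*(W)$ and $C^*_\Sigma(W)$. For a common state, these two are given by the ordinary MAC formula conditioned on $S$, so they are computable to any precision.

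By [1, Prop. 1], a MAC that is both deterministic and orthogonal has

$$\mathcal C(W)=\mathcal C^*(W)=\Big\{(R_1,R_2)\in\mathbb R_+^2:\ R_k\le \max_{P_{X_k|S_k}}H(Y_k|S_k),\ k=1,2\Big\}.\tag{1}$$

### B. The deterministic MAC and the orthogonal MAC

Dropping either hypothesis of (1) restores the general problem.

***Theorem 1:*** *From any MAC with CSI $W$ and any rational $\varepsilon>0$, one can compute a deterministic MAC with CSI $W'$ such that*

$$\mathcal C(W)\subseteq\mathcal C(W')\subseteq\mathcal C(W)+[0,\varepsilon]^2.\tag{2}$$

*Proof:* See the Appendix. ∎

***Theorem 2:*** *From any MAC with CSI $W$ and any rational $\varepsilon>0$, one can compute an orthogonal MAC with CSI $W'$ satisfying (2). If $W$ has a common state, so does $W'$.*

*Proof:* See the Appendix. ∎

Theorem 1 creates noise from two private states. Noise can also be simulated when both transmitters know the whole state. In that case we preserve the sum capacity up to a known offset.

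***Theorem 3:*** *From any MAC $W$ with a common state and any rational $\varepsilon>0$, one can compute a deterministic MAC $W'$ with a common state, and an integer $j$, such that*

$$C_\Sigma(W)\le C_\Sigma(W')-j\le C_\Sigma(W)+\varepsilon.\tag{3}$$

*Proof:* See the Appendix. ∎

### C. Uncomputability in the two classes

We need the following intermediate statement. Recall that a set is recursively enumerable (r.e.) if an algorithm can list its members.

***Proposition 1:*** *The set of pairs $(W,\tau)$ such that $W$ has a common state, $\tau$ is rational and $C_\Sigma(W)<\tau$ is not r.e.*

*Proof:* See the Appendix. ∎

***Theorem 4:*** *Consider either the deterministic MACs with a common state or the orthogonal MACs with a common state. Within the class, the set $\{(W,\tau):C_\Sigma(W)<\tau\}$ is not r.e. For every constant $c$, no algorithm approximates $C_\Sigma$ within $c$ bits on the whole class.*

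*Proof:* We have $C_\Sigma(W)<\tau$ if and only if, for some rational $\varepsilon$, the channel of Theorem 2 has $C_\Sigma(W')<\tau$. The same holds for Theorem 3 with threshold $\tau+j$. So the first claim follows from Proposition 1.

Grouping $t$ channel uses into one preserves each class and multiplies $C_\Sigma$ by $t$. An approximation within $c$ would thus give one within $c/t$ for every $t$, contradicting the first claim. ∎

*Remarks:*

1. Every computable upper or lower bound on $C_\Sigma$ is loose by arbitrarily many bits in each class. This covers finite-letter mutual information formulas with computable cardinality bounds. It does not exclude formulas with unbounded auxiliary alphabets.

2. For an orthogonal MAC with a common state, the Gel'fand–Pinsker formula gives the capacity of each link. It also gives the capacity of the pair under a single encoder. The uncomputability comes from separating the encoders.

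3. The theorem concerns one algorithm for all channels of a class. The alphabet sizes are not bounded.

### D. Clean writing on dirty paper

***Theorem 5:*** *The following problems are undecidable for deterministic channels with two transmitters and a common state.*

*(a) For one receiver and any fixed rational $\varepsilon>0$: is $C^*_\Sigma-C_\Sigma\le\varepsilon$?*

*(b) For two receivers, each decoding both messages: is the capacity region unchanged when the receivers learn the state?*

*Proof:* (a) Given a rational $p>0$, group $t\ge p$ uses of $W$. Add an independent state flag that leaves this channel on with probability $p/t$ and otherwise replaces its output by an erasure. All terminals know the flag, so both sum capacities are $p$ times those of $W$. Deciding (a) for every $p$ would compute $C^*_\Sigma(W)-C_\Sigma(W)$ by bisection. Since $C^*_\Sigma$ is computable, this contradicts Theorem 4.

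(b) Let $R=(R_1,R_2)$ be a nonnegative rational pair, and choose $t$ with $tR$ integral. Receiver 1 observes $t$ uses of $W$. Receiver 2 observes separate noiseless inputs of $tR_1$ and $tR_2$ bits. Divided by $t$, the regions without and with CSI at the receivers are the intersections of $\mathcal C(W)$ and $\mathcal C^*(W)$ with $[0,R_1]\times[0,R_2]$.

Hence $R\notin\mathcal C(W)$ if and only if these regions differ or $R\notin\mathcal C^*(W)$. A decision procedure would make this condition r.e. For $\tau>0$, we have $C_\Sigma(W)<\tau$ exactly when, for some $k\ge2$, all the points $\frac{\tau}{k}(i,k-2-i)$, $0\le i\le k-2$, lie outside $\mathcal C(W)$. This again contradicts Theorem 4. ∎

### E. The RC with CSI

With a single source the answer is positive, by a short concatenation argument.

***Proposition 2:*** *Let both outputs $Y,Y_r$ of an RC be functions of $(X,X_r,S)$, and let the source and relay know $S^n$ non-causally. With or without CSI at the destination, the capacity is*

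$$\max_{P_{XX_r|S}}\min\{H(Y|S),\ H(Y,Y_r|X_r,S)\}.\tag{4}$$

*Proof:* With CSI at all nodes, (4) is the cut-set bound. Partial decode-and-forward [15] achieves it, with $S^n$ as the time-sharing sequence. Fix such a code, of rate $R$. Its output $Y^n$ is a function of $(M,S^n)$, so the code is itself a deterministic single-user channel with input $M$ and state $S^n$. By the single-user observation of [1], that channel supports $H(Y^n|S^n)$ bits per use without CSI at the destination. By Fano's inequality, this is at least $nR-o(n)$. ∎

## III. CONCLUSION

The capacity formula (1) depends on both of its hypotheses. With only one of them, the MAC with CSI is as hard as the general one, and its sum capacity is uncomputable. Two questions remain open here: Theorem 5(a) with $\varepsilon=0$, and the semi-deterministic RC with a noisy, uninformed destination.

## REFERENCES

[1] R. Khosravi-Farsani and F. Marvasti, "Capacity bounds for multiuser channels with non-causal channel state information at the transmitters," arXiv:1102.3410, 2011.

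[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Contr. Inf. Theory*, vol. 9, 1980.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] Y.-H. Kim, A. Sutivong, and S. Sigurjónsson, "Multiple user writing on dirty paper," *Proc. ISIT*, 2004.

[5] A. Lapidoth and L. Wang, "The state-dependent semideterministic broadcast channel," arXiv:1111.1144.

[6] T. Philosof and R. Zamir, "On the loss of single-letter characterization: The dirty multiple access channel," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[8] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[9] "The uncomputability of quantum capacity," arXiv:2612.19998.

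[10] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[11] L. Bowen, M. Chapman, and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[12] U. Feige, J. Kilian, and M. Naor, "A minimal model for secure computation," *Proc. STOC*, 1994.

[13] L. Babai, A. Gál, P. Kimmel, and S. Lokam, "Communication complexity of simultaneous messages," *SIAM J. Comput.*, vol. 33, 2003.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[15] A. El Gamal and M. Aref, "The capacity of the semideterministic relay channel," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[17] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

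# APPENDIX

➢ *Preliminaries:*

In the analysis of a code, a letter without a time index denotes a block of length $n$. Put $M=(M_1,M_2)$ and $X=(X_1,X_2)$, and let $h$ be the binary entropy function. Since $W$ is rational, we can write $Y_i=g(X_i,S_i,\xi_i)$ with $\xi_i$ uniform on a finite set $\Omega$. Put $b=\log(|\mathcal X_1||\mathcal X_2||\mathcal Y|)$.

**(P1)** By the MAC coding theorem on blocks and Fano's inequality, $\mathcal C(W)$ is the closure of the union of the regions

$$nR_1\le I(M_1;Y|M_2),\quad nR_2\le I(M_2;Y|M_1),\quad n(R_1+R_2)\le I(M;Y).\tag{A.1}$$

The union is over $n$, independent $M_1,M_2$, and encoders. Thus $C_\Sigma=\sup I(M;Y)/n$. Independent randomness at the encoders, shared or not, adds nothing, since conditioning on it only increases these informations.

**(P2)** Define the *deficiency* $d(T|Q)=\log|\mathcal T|-H(T|Q)$. It increases under conditioning. The deficiencies of disjoint subvectors of $T$ sum to at most that of $T$. Suppose that, given $Q$, a random set $I$ of components is independent of $T$ and contains each component with probability at most $p$. Then Shearer's inequality holds:

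$$d(T_I|I,Q)\le p\,d(T|Q).\tag{A.2}$$

It follows by averaging $d(T_I)\le\sum_{k\in I}d(T_k|T^{k-1})$.

**(P3)** Suppose that $Q$ determines $(M,S,X)$ and $d(\xi|Q)\le\beta n$, with $\beta\le1/4$. By Marton's inequality [16], $\xi$ can be coupled with a uniform $\xi'$, independent of $Q$, that differs from it in at most $n\sqrt\beta$ places on average. Then $Y'=g(X,S,\xi')$ is a true output of $W$, and

$$H(Y|Y')\le n\big(h(\sqrt\beta)+\sqrt\beta\log|\mathcal Y|\big).$$

Each information in (A.1) exceeds its counterpart for $Y'$ by at most this amount.

**(P4)** Suppose that the state is common and that transmitter $k$ also chooses $A_k\in[N]^n$. Put $A=(A_1,A_2)$ and $\Lambda=2n\log N-I(M;A)$. Then

$$H(A_k|M_k)\le\Lambda,\qquad d(A_k\,|\,\text{state})\le\Lambda.\tag{A.3}$$

Indeed, $I(M;A)\le H(A_k)+n\log N-H(A_k|M_k)$, so $\Lambda\ge d(A_k)+H(A_k|M_k)$. Also, $H(A_k|\text{state})\ge I(A_k;M_k)$.

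➢ *Proof of Theorem 1:*

At each time, give transmitter 1 an independent uniform table $T_i:[N]\to\Omega$. Give transmitter 2 an independent uniform index $J_i\in[N]$. The channel $W'$ outputs $g(X_i,S_i,\xi_i)$ with $\xi_i=T_i(J_i)$, so it is deterministic. Encoders that ignore the new states see $W$, which gives the first inclusion.

Take any encoders for $W'$ and put $Q=(M,S,X)$. Given $(M,S)$, the input $X_1$ depends only on $T$, and $X_2$ only on $J$. Hence $T$ and $J$ are independent given $Q$. Also, $d(T|Q)\le bn$ and $d(J|Q)\le bn$.

Given $Q=q$, call $(i,j)$ *heavy* if $\Pr(J_i=j|q)>N^{-1/2}$. For each $i$, fewer than $\sqrt N$ values of $j$ are heavy. Their total probability $p_i$ therefore satisfies $H(J_i|q)\le1+(1-p_i/2)\log N$. So the expected number of heavy pairs $(i,J_i)$ is at most $2(1+b)n/\log N$. Applying (A.2) to the other entries read by the channel gives

$$\frac1n d(\xi|Q)\le\frac b{\sqrt N}+\frac{2(1+b)\log|\Omega|}{\log N}.$$

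For a computably large $N$, (P3) and (P1) give (2). ∎

➢ *Proof of Theorem 2:*

Identify $\mathcal Y$ with $\mathbb Z_q$ and $\mathcal X_2\times\mathcal S_2$ with $\mathbb Z_l$. Write one output of $W$ as $f(a_1,a_2)$, where $a_1=(x_1,s_1,\xi)$ and $a_2=(x_2,s_2)$. A *key* is a uniform pair $\kappa=(t,r)\in\mathbb Z_l\times\mathbb Z_q^{\,l}$. Following [12], define

$$e_1(a_1,\kappa)=\big(f(a_1,c+t)+r_c\big)_{c\in\mathbb Z_l},\qquad e_2(a_2,\kappa)=(a_2-t,\ r_{a_2-t}).$$

Each of $e_1,e_2$ is uniform on its own. The pair is uniform over those $(e_1,(c,z))$ for which $e_1(c)-z=f(a_1,a_2)$. Thus it determines $f(a_1,a_2)$, and its law depends on nothing else.

At each time, give both transmitters the same $N\times N$ array $K$ of independent keys. Link 1 draws $\xi$ and a uniform $J_1\in[N]$. Link 2 independently draws a uniform $J_2\in[N]$. The outputs are

$$Y_1=\big(J_1,(e_1(a_1,K(J_1,j)))_{j\in[N]}\big),\qquad Y_2=\big(J_2,(e_2(a_2,K(j,J_2)))_{j\in[N]}\big).$$

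This channel is orthogonal. The receiver recovers $Y=f(a_1,a_2)$ from entry $(J_1,J_2)$, so $\mathcal C(W)\subseteq\mathcal C(W')$.

Take any encoders for $W'$ and put $Q=(M,S,X,\xi)$, so that $d(K|Q)\le bn$. The set $I$ of keys in the selected rows and columns contains each key with probability at most $2/N$. By (A.2), $d(K_I|Q,J_1,J_2)\le2bn/N$.

If $K_I$ were uniform given $(Q,J_1,J_2)$, the law of $(Y_1,Y_2)$ given $Q$ would depend only on $Y$. Data processing for divergence therefore gives

$$I(Q;Y_1,Y_2|Y)\le2bn/N.$$

So replacing $Y$ by $(Y_1,Y_2)$ raises each information in (A.1) by at most $2bn/N$. For $W$, the array $K$ is only shared randomness. Take $N\ge2b/\varepsilon$ and apply (P1). ∎

➢ *Proof of Theorem 3:*

Let $N$ be a power of two and $j=2\log N$. Add a uniform table $T_i:[N]^2\to\Omega$ to the common state, and an index $A_{k,i}\in[N]$ to input $k$. The output of $W'$ is

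$$\big(A_{1,i},\,A_{2,i},\,Y_i=g(X_i,S_i,\xi_i)\big),\qquad\xi_i=T_i(A_{1,i},A_{2,i}).$$

Sending fresh uniform data in $A$ and ignoring $T$ gives the first inequality of (3).

For the second, it suffices to consider encoders with $I(M;A,Y)\ge jn$. These have $\Lambda\le n\log|\mathcal Y|$. By (A.3), $H(A_k,X_k|M_k)\le bn$ and $d(A_k|S,T)\le bn$.

For each transmitter, draw $r$ independent copies of its message and encode them all against the same $(S,T)$. Let $Q$ consist of $S$, these $2r$ messages and their inputs. Then $d(T|Q)\le2rbn$.

Given $(S,T)$, the copies of $A_k$ are independent and identically distributed. The largest atom $p$ of a law on $[N]$ with deficiency $d$ satisfies $p\log N\le1+d$. Hence a given copy of $A_k$ agrees with some other copy at no more than $r(1+b)n/\log N$ times on average.

For each of the $r^2$ pairs consisting of a copy of $A_1$ and a copy of $A_2$, keep the times at which neither has such an agreement. At these times, different pairs read different entries of $T$. By (P2) and symmetry, the entries kept for one pair have deficiency at most $2bn/r$ given $Q$. For the first pair, therefore,

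$$\frac1n d(\xi|Q)\le\frac{2b}r+\frac{2r(1+b)\log|\Omega|}{\log N}.$$

Take $r=\lceil\sqrt{\log N}\rceil$ and $N$ large. By (P3) and (P1),

$$I(M;A,Y)\le jn+I(M;Y')+H(Y|Y')\le n\big(j+C_\Sigma(W)+\varepsilon\big).\qquad∎$$

➢ *Proof of Proposition 1:*

We encode a permutation test as the minimization of an entropy over couplings of two nearly uniform vectors. We then realize this minimization by a MAC.

**1) Permutation tests.** A *test* consists of finitely many generators, a finite set $\mathcal W$ of nonempty words in the generators and their inverses, and a rational function $\varphi:2^{\mathcal W}\to[0,1]$. An assignment $\sigma$ of permutations of $[n]$ to the generators has

$$\mathrm{loss}(\sigma)=\frac1n\sum_{i=1}^n\varphi(\{w:\sigma_w(i)=i\}).$$

***Lemma 1*** **[10, Thms. 7.3–7.4], [11]:** *From a Turing machine one can compute a test with the following property. If the machine halts, some $\sigma$ has loss zero. Otherwise $\gamma:=\inf_{n,\sigma}\mathrm{loss}(\sigma)>0$.*

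In the terms of [10], $\varphi$ is the rejection probability averaged over the challenges, and $1-\gamma$ is the sofic value.

**2) An entropy condition that forces a permutation.** Let $A,B\subseteq[n]$ contain each index independently with probabilities $a,b$. For random $x,y\in\mathbb F_2^n$, put

$$F_{x,y}(a,b)=\tfrac1nH(x_A,y_B).$$

We always condition on the random sets. Along a sequence, $o(n)$ denotes a quantity whose ratio to $n$ tends to zero.

***Lemma 2:*** *Fix $\alpha\in(0,1)$. Let a sequence of random pairs $u,v\in\mathbb F_2^n$ have $H(u)$, $H(v)$ and $H(u,v)$ all equal to $n+o(n)$, and $F_{u,v}(\alpha,\alpha)\to2\alpha-\alpha^2$. Then there is a variable $G$ with $I(G;u,v)=o(n)$ that determines a permutation $\pi$ and a vector $t$ with*

$$\mathbb E\,\#\{i:v_{\pi(i)}\ne u_i+t_i\}=o(n).$$

*Proof:* Differentiation gives

$$\begin{aligned}
n\,\partial_aF_{x,y}&=\textstyle\sum_iH(x_i|x_{A\setminus i},y_B),\\
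-n\,\partial_a^2F_{x,y}&=\textstyle\sum_{i\ne j}I(x_i;x_j|x_{A\setminus\{i,j\}},y_B),\\
-n\,\partial_a\partial_bF_{x,y}&=\textstyle\sum_{i,j}I(x_i;y_j|x_{A\setminus i},y_{B\setminus j}).
\end{aligned}\tag{A.4}$$

Thus $F_{u,v}$ is concave in each variable. Its excess over the bilinear interpolation of its corner values is nonnegative and concave in each variable. The excess tends to zero at $(\alpha,\alpha)$, and hence everywhere. Therefore $F_{u,v}\to a+b-ab$, and by concavity $\partial_aF_{u,v}\to1-b$ for $0<a<1$.

*Adding noise.* Fix a small $\theta>0$. Obtain $\tilde u,\tilde v$ by flipping every bit independently with probability $\theta$. The convexity in Mrs. Gerber's lemma [17] gives $H(\tilde u_i|\cdot)\le h(\theta)+(1-h(\theta))H(u_i|\cdot)$, for any conditioning independent of the flips. Hence

$$\tfrac1nH(\tilde u|v_B)\le a+\tfrac1n\textstyle\sum_iH(\tilde u_i|u_{A\setminus i},v_B)\le a+h(\theta)+(1-h(\theta))\,\partial_aF_{u,v}.$$

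Taking the limit and then $a\to0$ gives $\limsup F_{\tilde u,v}(1,b)\le1+bh(\theta)$. Concavity and the values at $b=0,1$ give the matching lower bound. Also, $F_{\tilde u,v}(0,b)\to b$.

At $a=1/2$ we have

$$2F_{x,y}(\tfrac12,b)-F_{x,y}(0,b)-F_{x,y}(1,b)=\tfrac1nI(x_A;x_{A^c}|y_B).\tag{A.5}$$

Adding noise to $x$ cannot increase (A.5). A concave function whose midpoint defect tends to zero is asymptotically affine. So $F_{\tilde u,v}$ is asymptotically affine in $a$. By its values at $a=0,1$, it is then asymptotically affine in $b$.

Exchanging the two vectors in (A.5) shows that $F_{\tilde u,\tilde v}$ is asymptotically affine in $b$. By symmetry the same holds in $a$. Thus

$$F_{\tilde u,\tilde v}=a+b-cab+o(1),\qquad c=\tfrac1nI(\tilde u;\tilde v)\ge1-2h(\theta)-o(1).$$

*Conditioning.* Draw $(a,b)$ uniformly from $[\theta^4,2\theta^4]^2$ and put $G=(a,b,A,B,\tilde u_A,\tilde v_B)$. Then $I(G;\tilde u,\tilde v)\le4\theta^4n$, and hence $I(G;u,v)\le4\theta^4n$. Below, $\omega$ denotes any nonnegative quantity whose limit superior along the sequence tends to zero with $\theta$. Integrating (A.4) over the square gives

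$$\sum_{i\ne j}\big[I(\tilde u_i;\tilde u_j|G)+I(\tilde v_i;\tilde v_j|G)\big]=o(n),\qquad\sum_{i,j}I(\tilde u_i;\tilde v_j|G)\ge(1-\omega)n.\tag{A.6}$$

Given $G$, let $\rho$ denote a correlation coefficient, set to zero if either bit is revealed. Put $\rho_{ij}=\rho(\tilde u_i,\tilde v_j)$ and $E_u=\sum_{i\ne j}\rho(\tilde u_i,\tilde u_j)^2$, and define $E_v$ likewise. An unrevealed bit takes each value with conditional probability at least $\theta$. So Pinsker's inequality and (A.6) give $\mathbb E[E_u+E_v]=o(n)$.

Regard the standardized bits as unit vectors. Cauchy–Schwarz in the Frobenius norm, applied to the sums of their rank-one projections, gives

$$\sum_{i\in I}\sum_j\rho_{ij}^2\le\sqrt{(|I|+E_u)(n+E_v)}\qquad\text{for every }I\subseteq[n].\tag{A.7}$$

Call a bit *bad* if its conditional probability of being one differs from $1/2$ by more than $\theta$. Also call it bad if it has $|\rho|\ge1/2$ with another bit of the same vector. By (P2), Pinsker's inequality and the bound on $E_u+E_v$, the expected number of bad bits is $O(\theta^2)n+o(n)$.

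Two bits have mutual information at most $\log(1+\rho^2)\le2\rho^2$. By (A.7) and its mirror image, pairs containing a bad bit contribute only $\omega n$ to the second sum in (A.6).

*Extracting the matching.* For two uniform bits, $I=\sum_{k\ge1}\rho^{2k}/(2k(2k-1)\ln2)$. The coefficients sum to one, and the second exceeds $1/9$. Hence $I/\rho^2\le1-(1-\rho^2)/9$. The ratio $I/\rho^2$ extends continuously to the compact set of laws with marginals in $[1/4,3/4]$. So two good bits satisfy

$$I\le(1+\omega)\rho^2-\rho^2(1-\rho^2)/9.$$

By (A.7), $\mathbb E\sum\rho_{ij}^2\le n+o(n)$. Together with (A.6), this gives, with sums over good pairs,

$$\mathbb E\sum\rho_{ij}^2\ge(1-\omega)n,\qquad\mathbb E\sum\rho_{ij}^2(1-\rho_{ij}^2)\le\omega n.$$

Call a good pair *strong* if $|\rho_{ij}|\ge0.9$. On average there are at least $(1-\omega)n$ strong pairs, and the sum of $1-|\rho_{ij}|$ over them is at most $\omega n$. They form a matching, because two strong pairs sharing a bit would give $|\rho|\ge2(0.9)^2-1>1/2$ between their other bits.

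Extend the matching to a permutation $\pi$, and choose $t_i$ according to the sign of $\rho_{i\pi(i)}$. A strong pair has $\tilde v_{\pi(i)}\ne\tilde u_i+t_i$ with conditional probability at most $(1-|\rho|)/2+4\theta^2$. Removing the flips adds at most $2\theta n$ expected errors. The total is $\omega n$. Finally, let $\theta\to0$ slowly along the sequence. ∎

**3) The construction.** Given a test, we build a multigraph $\Gamma$ whose vertices we call *wires*. Wire $e$ has two binary variables $u_e,v_e$, its *terminals*. An edge between two wires is a linear form, namely the sum of one terminal of each.

- Each generator has a *hub* wire.
- Each word $w=s_k^{\epsilon_k}\cdots s_1^{\epsilon_1}$ has *letter* wires $e_1,\dots,e_k$ and a wire $e_w$. The *entry* and *exit* of $e_j$ are $(u_{e_j},v_{e_j})$ if $\epsilon_j=1$, and the reverse if $\epsilon_j=-1$. These wires form a *polygon*, with edges $u_{e_w}+\mathrm{entry}(e_1)$, $\mathrm{exit}(e_j)+\mathrm{entry}(e_{j+1})$ for $j<k$, and $\mathrm{exit}(e_k)+v_{e_w}$.
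- A *tie* between $e$ and $f$ is the pair of edges $u_e+u_f$ and $v_e+v_f$. Let $\ell\ge2$ be the largest polygon length. Each letter wire is joined to the hub of its generator by a chain of $2\ell+5$ ties through new wires.

Call the polygons and ties *basic cycles*. Number the wires $1,\dots,m$ and put $\alpha_e=1/(10+e)$. Fix a rational $\delta\in(0,1)$ and put $\eta=\delta^{\ell+1}$. Independently at each time, select linear forms as follows:

- select each terminal of wire $e$ with probability $\alpha_e$ and each edge with probability $\delta$, all independently;
- then select the *check* $\sum_wv_{e_w}$ with probability $\eta\,\psi(\beta)$, where $\beta\in\{0,1\}^{\mathcal W}$ records which terminals $u_{e_w}$ were selected.

The function $\psi$ is chosen below. Over $n$ times, let $L_0$ list the selected terminals, $L_1$ the selected terminals and edges, and $L$ all selected forms. For a random $Z=(U,V)\in\mathbb F_2^{mn}\times\mathbb F_2^{mn}$ independent of $L$, define

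$$\Phi(Z)=\frac1n\Big[H(LZ|L)+\frac{d(U)+d(V)}{10}\Big],\qquad\mu(\delta)=\inf_{n,Z}\Phi(Z).$$

*Permutation codes.* A family $\Pi=(\pi_e)$ of permutations of $[n]$ defines the subspace on which $v_e(\pi_e(i))=u_e(i)$ for all $e,i$. Let $r_\Pi$ denote the rank of a list of forms on this subspace.

The $mn$ free bits of the subspace, joined by the edges at all times, form an $n$-fold covering $\Gamma_\Pi$ of $\Gamma$. Going around a closed walk of $\Gamma$ permutes the $n$ bits above its starting wire. This permutation is the *holonomy* of the walk. It equals $\pi_f^{-1}\pi_e$ for a tie, and $\pi_{e_w}^{-1}\pi_{e_k}^{\epsilon_k}\cdots\pi_{e_1}^{\epsilon_1}$ for a polygon.

Call a bit *marked* if one of its two terminals is selected. The bits of wire $e$ are marked independently with probability $q_e=2\alpha_e-\alpha_e^2$. Taking components with respect to the selected edges,

$$r_\Pi(L_1)=mn-\#\{\text{components with no marked bit}\}.\tag{A.8}$$

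For $n=1$, write $r(\mathcal A)$ for the rank of a set $\mathcal A$ of terminals and edges. Let $F(\delta)$ be its mean under the random selection. Then $F(0)=\sum_eq_e$.

*Choice of $\psi$.* Checks at different times involve disjoint bits. So a selected check adds one to the rank of $L_0$, unless all its bits are marked. Put $K_i=\{w:\pi_{e_w}(i)=i\}$. The probability that time $i$ has pattern $\beta$ and that all bits of its check are marked is entry $(K_i,\beta)$ of

$$P=\bigotimes_{w}\begin{pmatrix}(1-\alpha_{e_w})q_{e_w}&\alpha_{e_w}q_{e_w}\\(1-\alpha_{e_w})\alpha_{e_w}&\alpha_{e_w}\end{pmatrix}.$$

The rows of a factor correspond to $w\notin K_i$ and $w\in K_i$, and its columns to $\beta_w=0,1$. Each factor is invertible and has equal row sums. Take $\psi=\frac12-c_1P^{-1}\varphi$, with a rational $c_1>0$ small enough that $0\le\psi\le1$. Then, for a computable rational $c_0$ and any check intensity $\eta'\in[0,1]$,

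$$\frac1n\mathbb E\big[r_\Pi(L_0,\text{checks})-r_\Pi(L_0)\big]=\eta'\Big(c_0+\frac{c_1}n\sum_i\varphi(K_i)\Big).\tag{A.9}$$

With $\Delta$ the maximum degree of $\Gamma$, define the computable rational

$$\mu_0(\delta)=F(\delta)+c_0\eta+m(\Delta\delta)^{\ell+2}.$$

***Lemma 3:*** *(a) If some $\sigma$ has loss zero, then some $\Pi$ has $\frac1n\mathbb E\,r_\Pi(L)\le\mu_0(\delta)$ for every $\delta$. (b) If $\gamma>0$, then $\mu(\delta)>\mu_0(\delta)$ for some rational $\delta$.*

*Proof of (a):* Assign $\sigma_s$ to the hub, chain wires and letter wires of generator $s$. Assign $\sigma_w$ to $e_w$. Then every basic cycle has trivial holonomy.

A ball of radius $\ell+2$ in $\Gamma$ cannot contain both a hub and a polygon wire. All its simple cycles are therefore basic, and it lifts isomorphically to $\Gamma_\Pi$.

Write the count in (A.8) as a sum over bits $x$ of $1\{C_x\text{ unmarked}\}/|C_x|$, where $C_x$ is the component of $x$. Couple the selections on the ball about $x$ with those on its image in $\Gamma$. The two summands agree unless a path of $\ell+2$ selected edges starts at $x$. This has probability at most $(\Delta\delta)^{\ell+2}$. Hence $\frac1n\mathbb E\,r_\Pi(L_1)\le F(\delta)+m(\Delta\delta)^{\ell+2}$. By (A.9) and submodularity, the checks add at most $c_0\eta$. ∎

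*Proof of (b):* For a set $\mathcal A$ of terminals and edges, let $n\bar H(\mathcal A)$ be the joint entropy of their values at all $n$ times. Put

$$D=\frac1n\Big[d(U)+d(V)+\sum_e\big(H(u_e|v_e)+H(v_e|u_e)\big)\Big].$$

*Step 1.* For every $\mathcal A$,

$$\bar H(\mathcal A)\ge r(\mathcal A)-D.\tag{A.10}$$

To see this, add one terminal from each of the $m-r(\mathcal A)$ unmarked components. Along a spanning forest we can then recover all of $U$, passing at most once between the two terminals of each wire. Such a passage costs at most $H(u_e|v_e)+H(v_e|u_e)$.

*Step 2.* Let $\mathcal A_0$ be the random selection of terminals at one time. We claim that, for some $c>0$ depending only on $m$,

$$\Psi:=\mathbb E\bar H(\mathcal A_0)+\frac{d(U)+d(V)}{10n}-F(0)\ge cD.\tag{A.11}$$

Both $\Psi$ and $D$ are affine functions on the polytope of polymatroids on the $2m$ terminals with singleton values at most one. By considering its vertices, it suffices to show that $\Psi\ge0$ there and that $\Psi=0$ implies $D=0$.

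Write $f(I,J)$ for the value of such a polymatroid on $\{u_e\}_{e\in I}\cup\{v_e\}_{e\in J}$. Put $d_U=m-f([m],\emptyset)$ and $d_V=m-f(\emptyset,[m])$. Let $(I,J)$ describe $\mathcal A_0$. Let $I',J'$ be independent random initial segments of $[m]$, each containing $e$ with probability $\alpha_e$.

A submodular function $k$ satisfies $k(I)\ge k(\emptyset)+\sum_{e\in I}(k([e])-k([e-1]))$, with equality on initial segments. So $\mathbb Ek(I)\ge\mathbb Ek(I')$, with equality only if $k$ is modular. Applying this to each argument gives

$$\mathbb Ef(I,J)\ge\mathbb Ef(I',J')\ge\mathbb E\max(|I'|,|J'|)-\frac{d_U+d_V}{11}=F(0)-\frac{d_U+d_V}{11}.$$

Thus $\Psi\ge0$. If $\Psi=0$, then $d_U=d_V=0$ and $f$ is modular in each argument. Hence

$$f(I,J)=|I|+|J|-\sum_{e\in I,\,e'\in J}c_{ee'}$$

for a nonnegative matrix $(c_{ee'})$ with row and column sums at most one. Moreover, $\sum c_{ee'}\alpha_e\alpha_{e'}=\sum\alpha_e^2$. The left side is at most $\sum\alpha_e^2-\frac12\sum c_{ee'}(\alpha_e-\alpha_{e'})^2$. Since the $\alpha_e$ are distinct, the matrix is the identity, and $D=0$.

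*Step 3.* Define $\Phi_1$ as $\Phi$ with $L_1$ in place of $L$. By the chain rule, sampling each coordinate of a vector with probability $p$ retains at least a fraction $p$ of its conditional entropy. Applying this to one form after another gives $\frac1nH(L_1Z|L_1)\ge\mathbb E\bar H(\mathcal A)$.

At one time, some edge is selected with probability $O(\delta)$. For small $\delta$, (A.10) and (A.11) therefore give

$$\Phi_1(Z)-F(\delta)\ge\frac c2D+\sum_{\mathcal A\text{ containing an edge}}\Pr(\mathcal A)\big[\bar H(\mathcal A)-r(\mathcal A)+D\big].\tag{A.12}$$

Every term on the right is nonnegative.

*Step 4.* Suppose that (b) fails. Then, along a sequence $\delta\to0$, there are vectors $Z$ with

$$\Phi(Z)\le F(\delta)+\eta\,(c_0+o(1)).\tag{A.13}$$

Since $\Phi_1\le\Phi$, (A.12) gives $D\to0$. The selection equals the edge set $\mathcal A$ of a given basic cycle with probability at least a constant times $\delta^\ell$. Since $\eta=\delta^{\ell+1}$, (A.12) also gives

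$$\bar H(\mathcal A)\le|\mathcal A|-1+o(1).\tag{A.14}$$

Next, $\frac1nH(L_0Z|L_0)\le\Phi\to\sum_eq_e$. The total correlation $\sum_eH(u_e,v_e)-H(Z)$ is at most $nD$, and sampling each wire cannot increase it. Hence $\sum_eF_{u_e,v_e}(\alpha_e,\alpha_e)\le\sum_eq_e+o(1)$. By concavity, term $e$ is at least $q_e-o(1)$. So every wire satisfies the hypotheses of Lemma 2.

Apply that lemma to each wire with independent auxiliary randomness, and let $G$ collect the resulting variables. Then $I(G;Z)=o(n)$ and $d(U|G)=o(n)$, and $G$ determines a family $\Pi$. Up to a shift determined by $G$, the vector $Z$ differs from the codeword of $\Pi$ with first part $U$ in $o(n)$ expected places. This difference has entropy $o(n)$. Given $G$, a linear image of $U$ has entropy within $d(U|G)$ of its expected rank. Consequently,

$$H(\mathcal LZ)=\mathbb E\,r_\Pi(\mathcal L)+o(n),\quad\text{uniformly over lists of forms }\mathcal L.\tag{A.15}$$

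The edges of a basic cycle $\mathcal A$ at all times have rank $n|\mathcal A|$ minus the number of orbits of its holonomy. By (A.14) and (A.15), the expected number of orbits is $n-o(n)$. So each such holonomy moves $o(n)$ points on average. If $\sigma$ denotes the hub permutations, then $\pi_{e_w}$ and $\sigma_w$ differ at $o(n)$ points on average. Therefore

$$\frac1n\mathbb E\sum_i\varphi(K_i)\ge\gamma-o(1).\tag{A.16}$$

*Step 5.* Let $n\chi(\eta')$ be the entropy of the checks selected at intensity $\eta'$, given $L_1Z$ and all selections. Given $L_1$, the checks are selected independently. As in (A.4), $\chi$ is concave, and $\chi(0)=0$. By (A.12) and (A.13),

$$\chi(1)\le\frac{\chi(\eta)}\eta=\frac{\Phi-\Phi_1}\eta\le c_0+o(1).$$

Removing the edges from the conditioning changes $\chi(1)$ by $O(\delta)$. Then (A.15), (A.9) and (A.16) give $\chi(1)\ge c_0+c_1\gamma-o(1)$, a contradiction. ∎

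**4) The channel.** Let $N\ge2^{m+1}$ be a power of two and put $\nu=2^{m+1}/N$. At each time, the common state consists of two independent uniform tables $T_1,T_2:[N]\to\mathbb F_2^m$. Transmitter $k$ sends $(A_k,X_k)\in[N]\times\mathbb F_2^m$. The channel forms $Z=(U,V)$, where

$$U=T_1(A_1)+X_2,\qquad V=T_2(A_2)+X_1.$$

It draws the selection $L$ and outputs $Y=(A_1,A_2,L,LZ)$. Call this channel $W_{\delta,N}$. Let $\bar r$ be the expected rank on $\mathbb F_2^{2m}$ of the forms selected at one time.

*Achievability.* Write a permutation code as $V=\Pi U$, and put $\zeta_k=T_k(A_k)$. Let the messages be $M_1=(A_1,B)$ and $M_2=A_2$, with $A_1,A_2$ and $B\in\mathbb F_2^{mn}$ independent and uniform. Send $X_1=\Pi\zeta_1+B$ and $X_2=\Pi^{-1}\zeta_2$. Then $U$ is uniform and independent of $M$, and $V=\Pi U+B$. By (P1),

$$C_\Sigma(W_{\delta,N})\ge2\log N+\bar r-\tfrac1n\mathbb E\,r_\Pi(L).\tag{A.17}$$

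*Converse.* We first show that one index $a$ and one table $t$, with any joint law, satisfy

$$d(a,t(a))\le2\,d(a|t)+\nu\,d(t).\tag{A.18}$$

Let $p$ be the law of $(a,t(a))$. Let $p'$ be its law when $a$ is replaced by an independent uniform index, and let $p_0$ be uniform. The variational inequality for divergence gives

$$D(p\|p_0)=D(p\|p')+\mathbb E_p\log\frac{p'}{p_0}\le2D(p\|p')+\log\big(1+\chi^2(p'\|p_0)\big).$$

By data processing, $D(p\|p')\le d(a|t)$. By Pinsker's inequality, $\chi^2(p'\|p_0)\le\frac{2^{m+1}\ln2}{N}\sum_jd(t(j))$. With (P2), this proves (A.18).

Now take any encoders and put $Q=(M_2,X_2)$. Then $d(T_1|Q)\le mn$. By (A.3),

$$d(A_1|T_1,Q)\le d(A_1|T_1,T_2,M_2)=d(A_1|T_1,T_2)\le\Lambda.$$

Apply (A.18) at each time, conditioned on $Q$ and on the past of $(A_1,T_1)$. Summing gives

$$d(\zeta_1|A_1,Q)\le d(A_1,\zeta_1|Q)\le2\,d(A_1|T_1,Q)+\nu\,d(A_1,T_1|Q)\le3\Lambda+\nu mn.$$

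Conditioning also on $M_1$ adds at most $I(M_1,A_1;T_1|Q)\le H(A_1|M_1)\le\Lambda$, because $M_1$ is independent of $(T_1,Q)$. Conditioning further on $A_2$ adds at most $H(A_2|M_2)\le\Lambda$. Hence $d(U|A,M)\le5\Lambda+\nu mn$, and the same holds for $V$.

Applying the definition of $\mu(\delta)$ for each value of $(A,M)$ yields

$$H(LZ|L,A,M)\ge n\mu(\delta)-\Lambda-\nu mn.$$

We also have $I(M;Y)\le(2n\log N-\Lambda)+n\bar r-H(LZ|L,A,M)$. The terms $\Lambda$ cancel, and

$$C_\Sigma(W_{\delta,N})\le2\log N+\bar r-\mu(\delta)+\nu m.\tag{A.19}$$

**5) The reduction.** Given a Turing machine, take the test of Lemma 1 and put

$$\tau_{\delta,N}=2\log N+\bar r-\mu_0(\delta).$$

If the machine halts, Lemma 3(a) and (A.17) give $C_\Sigma(W_{\delta,N})\ge\tau_{\delta,N}$ for all $\delta,N$. If it does not halt, Lemma 3(b) and (A.19) give $C_\Sigma(W_{\delta,N})<\tau_{\delta,N}$ for some $\delta$ and all large $N$. The pairs $(W_{\delta,N},\tau_{\delta,N})$ are computable from the machine. If the set in Proposition 1 were r.e., the set of non-halting machines would therefore be r.e., which is false. ∎
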